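\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Gold Labels Do Not Improve the Error Exponent in Crowdsourcing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal rates for aggregating crowdsourced labels have so far been obtained one model at a time. We consider binary tasks in which each worker has an arbitrary probability of success on each item, between $1/2$ and $1-\rho$. We prove that every learner trained on $\ell$ items with known truth is matched by an estimator that sees no true label. Given $(1+\delta)\ell+C$ items, the error rate of the estimator is at most $C$ times the $(1-\delta)$-th power of that of the learner, for all ability matrices at once. The constant $C$ depends only on $\delta$ and $\rho$. Hence, in every model of this kind, the minimax rate lies between two rates of the supervised problem. A lower bound shows that the extra items are needed. The proof rests on a dimension-free reverse data-processing inequality, and uses no identifiability or separation condition.
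\end{abstract}

\section{Introduction}

Large labeled data sets are commonly assembled by asking several inexpensive workers about each item. The workers differ in skill, and the skill of each worker differs from item to item. A requester can respond in two ways. She can pay an expert for the true labels of some items, called gold items, and use them to learn whom to trust and when. Or she can try to learn the same thing from the agreements among the workers.

The second route goes back to Dawid and Skene \cite{DS}. In the one-coin version of their model, a worker has the same ability on all items. Gao and Zhou \cite{GZ} proved that a projected EM algorithm then attains the minimax error exponent up to a constant factor, and the exact exponent was later found in \cite{GLZ}. Gao and Zhou also showed that the guarantee is fragile. With two types of items, their algorithm can have a polynomial error rate while majority voting has an exponential one. They asked whether richer models, with worker types or item difficulties, admit guarantees of their own. Several such models have since been analyzed, each with its own estimator and assumptions \cite{KO,SL,SBW,MKKS}.

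This paper treats all such models together. We assume only that answers are independent, that abilities do not depend on the true labels, and that every ability lies in $[1/2,1-\rho]$. Our main theorem says that whatever can be learned from gold items can be learned without them:
$$
\mbox{error rate $r$ from $\ell$ gold items}\quad\Longrightarrow\quad
\mbox{error rate $Cr^{1-\delta}$ from $(1+\delta)\ell+C$ unlabeled items.}
$$
The supervised learner is arbitrary, and $C$ does not depend on it, on the model, or on the numbers of workers and items. A standard way to prove a minimax lower bound is to reveal all labels but one. It follows that this bound is always attained, up to a factor $1-\delta$ in the exponent and in the number of items.

There are two difficulties. Most workers may be spammers on every item, so majority voting need not provide a starting point. Moreover, once abilities vary across items, the distribution of the answers determines neither the abilities nor Bayes's rule. We show that this does not matter: any model that fits the distribution of the answers predicts the labels almost as well as the true model. As a byproduct, we obtain a guarantee for maximum marginal likelihood in models that are not identifiable.

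We then return to the comparison with majority voting in \cite{GZ}. One estimator attains the exact exponent under the one-coin model and keeps an exponential rate when that model fails. Another competes with the best voting rule in any given class, for every ability matrix. Our results are statistical, and we do not claim that these estimators can be computed efficiently.

Section \ref{sec:setup} sets up the problem and Section \ref{sec:main} states the main results. Section \ref{sec:compare} contains the comparisons, and Section \ref{sec:disc} discusses related work and missing labels. The proofs are in the appendix.

\section{Background and Problem Setup}\label{sec:setup}

This section defines the unsupervised problem and the supervised problem with which it is compared.

\subsection{Probabilistic Model}

There are $n$ workers and $m$ items with ground truth $y\in\{\pm1\}^m$. The answer of the $i$-th worker for the $j$-th item is
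$$X_{ij}=y_jT_{ij},\qquad \Pb(T_{ij}=1)=1-\Pb(T_{ij}=-1)=p_{ij},$$
where the $T_{ij}$ are independent. We put $\theta_{ij}=2p_{ij}-1$ and write $X_j$, $T_j$, $\theta_j$ for the $j$-th columns. Throughout, $\rho\in(0,1/2)$ is fixed, and the ability matrix $P=(p_{ij})$ belongs to
$$\cP_\rho=[1/2,1-\rho]^{n\times m}.$$
A \emph{model} is any nonempty subset of $\cP_\rho$ that is closed under permutations of the columns. The one-coin model consists of the matrices with identical columns. Models with item difficulties, latent types, low rank or ordered workers are other examples.

An estimator is a map from $X$ to soft labels $\hat y\in[-1,1]^m$. Its error rate, and the minimax rate of a model $\cP$, are
$$R(\hat y,P)=\max_{y\in\{\pm1\}^m}\frac1{2m}\sum_{j\in[m]}\E|\hat y_j-y_j|,\qquad R^*(\cP)=\inf_{\hat y}\sup_{P\in\cP}R(\hat y,P).$$
Rounding to hard labels at most doubles the error rate.

\subsection{Learning from Gold Items}

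A \emph{learner of size} $\ell<m$ is any function $f$ that receives the answers and true labels of $\ell$ items, together with the answers for one more item, and returns a soft label for that item. Its error rate is
$$r(f,P)=\frac12\,\E\Big|f\big((X_{j_1},Y_{j_1}),\dots,(X_{j_\ell},Y_{j_\ell});X_{j_0}\big)-Y_{j_0}\Big|.$$
Here $j_0,\dots,j_\ell$ are drawn from $[m]$ uniformly without replacement, and the ground truth $Y$ is uniform on $\{\pm1\}^m$. Averaging over $Y$, instead of maximizing, only favors the learner. Both labels always have positive posterior probability, so $r(f,P)>0$. The supervised minimax rate is
$$r_\ell(\cP)=\inf_{f\textrm{ of size }\ell}\ \sup_{P\in\cP}r(f,P).$$
This is usually much easier to study than $R^*(\cP)$, because the learner observes $T_j$ on the gold items.

\section{Main Results}\label{sec:main}

We first introduce the quantities that govern a single item. We then state the upper bounds, followed by a lower bound.

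\subsection{Critical Quantities}

Let $U$ be the uniform distribution on $\Omega=\{\pm1\}^n$, and let $\av{g}$ be the mean of a function $g$ under $U$. Define $q_\theta(x)=\prod_{i\in[n]}(1+\theta_ix_i)$, so that $T_j$ has density $q_{\theta_j}$ with respect to $U$. An item whose ability vector is uncertain is described by a member of
$$\cM=\Big\{\mu=\int q_\theta\,dG(\theta):\ G\textrm{ is a probability measure on }[0,1-2\rho]^n\Big\}.$$
Write $\mu^-(x)=\mu(-x)$ and $\bar\mu=(\mu+\mu^-)/2$. When the label is uniform, $\bar\mu$ is the density of the answers, and the Bayes error is
$$B(\mu)=\tfrac12\av{\min(\mu,\mu^-)}\in(0,1/2].$$
Unlabeled data reveal only $\bar\mu$, that is, the moments $\int\prod_{i\in S}\theta_i\,dG$ with $|S|$ even. Bayes's rule is the sign of $\mu-\mu^-$, which is made of the moments with $|S|$ odd.

Suppose that $\mu$ is true and that the posterior of the label is computed from another $\nu\in\cM$. The resulting error rate and logarithmic loss are
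$$\cE(\mu,\nu)=\av{\mu\,\frac{\nu^-}{\nu+\nu^-}},\qquad \cL(\mu,\nu)=\av{\mu\log\Big(1+\frac{\nu^-}{\nu}\Big)}.$$
The discrepancy that can be seen without labels is measured by
$$h^2(\bar\mu,\bar\nu)=\av{(\sqrt{\bar\mu}-\sqrt{\bar\nu})^2}\ \le\ D(\bar\mu\|\bar\nu)=\av{\bar\mu\log(\bar\mu/\bar\nu)}.$$

\subsection{Error Bounds without Gold Items}

\begin{thm}[Removing the Gold Labels]\label{thm:main}
For every $\delta\in(0,1)$ there is a constant $C=C(\delta,\rho)$ with the following property. Let $n\ge1$, $\ell\ge0$ and $m\ge(1+\delta)\ell+C$. For every learner $f$ of size $\ell$ there is an estimator $\hat y$, a function of $X$ alone, such that
$$R(\hat y,P)\le C\,r(f,P)^{1-\delta}\qquad\textrm{for all }P\in\cP_\rho.$$
\end{thm}

\begin{thm}[Minimax Rate of Any Model]\label{thm:minimax}
Under the same conditions, every model $\cP\subset\cP_\rho$ satisfies
$$r_{m-1}(\cP)\le R^*(\cP)\le C\,r_\ell(\cP)^{1-\delta}.$$
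\end{thm}

\begin{enumerate}
\item \textit{Remark on the exponent.} Take a sequence of models with $m\to\infty$ and $r_{m-1}\to0$. Suppose that the supervised exponent is continuous in the sample size, in the sense that
$$\lim_{\delta\to0}\liminf\frac{\log r_{\lfloor(1-\delta)m\rfloor}}{\log r_{m-1}}=1.$$
Then $R^*=r_{m-1}^{1+o(1)}$, which identifies the exact exponent. Even without continuity, the numbers of items needed for consistency with and without gold labels agree up to a factor $1+o(1)$ when they tend to infinity.

\item \textit{Remark on the dimensions.} No relation between $n$ and $m$ is assumed. The theorem applies when there are far too few items to estimate the abilities. There is no additive remainder, so it also applies to error rates far below $1/m$.

\item \textit{Remark on the estimator.} The estimator depends on $f$ but not on $P$, so it inherits any adaptivity or robustness of $f$. It is obtained from the minimax theorem, as a solution of a system of linear inequalities in exponentially many variables.

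\item \textit{Remark on the assumptions.} Neither end of $[1/2,1-\rho]$ can be dropped. If all abilities equal $3/4$ or all equal $1/4$, one gold item tells which with error $e^{-cn}$, while $R^*=1/2$. If $n=2$, with one perfect worker and one spammer in unknown order, then $r_\ell\le2^{-\ell}$, while $R^*\ge1/4$ because $X$ is uniform in both cases when $Y$ is.
\end{enumerate}

\subsection{Error Bounds for Fitted Models}

The next result is the main ingredient of Theorem \ref{thm:main}. Define
$$\psi(b)=64\,b\exp\Big(\frac{200}\rho\sqrt{\log(1/b)}\Big),$$
and note that $\psi(b)=b^{1-o(1)}$ as $b\to0$.

\begin{thm}[Reverse Data Processing]\label{thm:core}
For every $\delta\in(0,1)$ there is $C=C(\delta,\rho)$ such that, for all $n$ and all $\mu,\nu\in\cM$,
\begin{align}
\cE(\mu,\nu)&\le 8\,h^2(\bar\mu,\bar\nu)+\psi(B(\mu)),\label{eq:core1}\\
\cL(\mu,\nu)&\le \delta\,D(\bar\mu\|\bar\nu)+C\,B(\mu)^{1-\delta}.\label{eq:core2}
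\end{align}
\end{thm}

The divergence between the two laws of a \emph{labeled} item is $D(\mu\|\nu)=D(\bar\mu\|\bar\nu)+\cL(\mu,\nu)-\cL(\mu,\mu)$. Thus (\ref{eq:core2}) gives
$$D(\bar\mu\|\bar\nu)\le D(\mu\|\nu)\le(1+\delta)D(\bar\mu\|\bar\nu)+C\,B(\mu)^{1-\delta},$$
so hiding the label destroys almost no information. The small coefficient in (\ref{eq:core2}) allows us, in the proof of Theorem \ref{thm:main}, to trade many gold labels for one additional unlabeled item.

The inequality (\ref{eq:core1}) applies to the recipe of Dawid and Skene in any working model. Let $\cN\subset\cM$ be finite and $m\ge2$. For each item, maximize the marginal likelihood of the other items and plug the result into Bayes's formula:
\begin{equation}
\hat\nu_j\in\arg\max_{\nu\in\cN}\sum_{k\ne j}\log\bar\nu(X_k),\qquad
\hat y_j=\frac{\hat\nu_j(X_j)-\hat\nu_j(-X_j)}{\hat\nu_j(X_j)+\hat\nu_j(-X_j)}.\label{eq:mle}
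\end{equation}

\begin{thm}[Marginal Likelihood]\label{thm:mle}
Let $\theta_1,\dots,\theta_m$ be drawn independently from a distribution $G$ on $[0,1-2\rho]^n$, and let $\mu=\int q_\theta\,dG$. For every $y$, the estimator (\ref{eq:mle}) satisfies
$$\frac1{2m}\sum_{j\in[m]}\E|\hat y_j-y_j|\le\psi(B(\mu))+8\min_{\nu\in\cN}D(\bar\mu\|\bar\nu)+\frac{16\log|\cN|}{m-1}.$$
\end{thm}

For example, suppose there are $k$ types of items, with arbitrary frequencies and arbitrary ability vectors. Round the entries of each $\theta$ down to multiples of $\rho/(nm)$. Round the frequencies up to multiples of $1/(km)$ and renormalize. This gives a density $\nu$ with $\mu\le e^{2/m}\nu$. With $\cN$ the set of all densities of this form, the error rate is at most
$$\psi(B(\mu))+O\Big(\frac{nk\log(nmk/\rho)}m\Big).$$
The types need not be separated, balanced or identifiable. This includes the latent types of \cite[Section 4.2]{GZ}, although it concerns the maximizer of the likelihood and not the EM iterates.

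\subsection{Lower Bound}

The first inequality of Theorem \ref{thm:minimax} is a lower bound for every model. We now show that the additional items in the upper bound are needed, even when the columns of $P$ are identical.

\begin{thm}\label{thm:lower}
Fix an integer $k\ge2$, and let $\ell\to\infty$ with $\ell<m\le(1+1/k)\ell$. There are models $\cP\subset\cP_{1/4}$, with $n$ depending on $\ell$, that consist of one-coin matrices and satisfy
$$\limsup r_\ell(\cP)\le e^{-k/8},\qquad \lim R^*(\cP)=\frac12.$$
\end{thm}

Since $k$ is arbitrary, $(1+\delta)\ell$ cannot be replaced by $\ell+o(\ell)$ in Theorem \ref{thm:main}, whatever constant and positive power are used in its conclusion.

\section{Comparison with Dawid--Skene and Majority Voting}\label{sec:compare}

By Theorem \ref{thm:main}, it is enough to design a learner with the desired property. We give two applications.

\subsection{One Estimator for Well-Specified and Misspecified Models}

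For one-coin abilities $p_1,\dots,p_n$, let $I(p)=-\frac1n\sum_i\log\big(2\sqrt{p_i(1-p_i)}\big)$. When $nI(p)\to\infty$, the best error rate with known abilities is $\exp(-(1+o(1))nI(p))$ \cite{GLZ}. For a general matrix, let $\Delta(P)=\min_j\frac1n\sum_i\theta_{ij}$. Hoeffding's inequality bounds the error rate of majority voting by $\exp(-n\Delta(P)^2/2)$.

\begin{thm}\label{thm:both}
For every $\delta\in(0,1)$ there are $c,C>0$, depending only on $\delta$ and $\rho$, such that for all $n$ and all $m\ge C$ a single estimator satisfies
\begin{align*}
R(\hat y,P)&\le C\exp\big(-(1-\delta)nI(p)+Cn/m\big)&&\textrm{for every one-coin }P\in\cP_\rho,\\
R(\hat y,P)&\le C\exp\big(-cn\Delta(P)^2\big)&&\textrm{for every }P\in\cP_\rho.
\end{align*}
\end{thm}

The term $Cn/m$ is negligible as soon as $mI(p)\to\infty$. Consider the two examples of \cite[Section 4]{GZ}. The first has $\lceil n^a\rceil$ experts among spammers, and majority voting is inconsistent for $a\le1/2$. With experts of ability $1-\rho$ and $m\gg n^{1-a}$, our error rate is $\exp(-c'n^a)$. The second has two types of items, and projected EM has error at least $m^{-1/2}/8$ with constant probability. There $\Delta(P)\ge1/5$, so the same estimator has error rate $\exp(-c'n)$.

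\subsection{Arbitrary Abilities: The Best Rule in Hindsight}

A voting rule is a map $g:\Omega\to\{\pm1\}$, which we regard as a learner of size zero.

\begin{thm}\label{thm:oracle}
For every $\delta\in(0,1)$ there is $C=C(\delta,\rho)$ such that, for all $n$, all $m\ge C$ and every class $\mathcal G$ of voting rules of VC dimension $d$, some estimator satisfies
$$R(\hat y,P)\le C\Big(\min_{g\in\mathcal G}r(g,P)+\frac{d\log m}m\Big)^{1-\delta}\qquad\textrm{for all }P\in\cP_\rho.$$
\end{thm}

Weighted majority votes have $d\le n$. One can therefore compete with the weights that would be chosen with full knowledge of $P$, although $P$ has as many free parameters as there are observations.

\section{Discussion}\label{sec:disc}

\subsection{Related Work and Future Directions}

Guarantees under the Dawid--Skene model appear in \cite{KOS,GZ,ZCZJ,GLZ}. Berend and Kontorovich \cite{BK} study weights learned from gold items. Ok et al.\ \cite{OOSY} match an oracle that is given other labels, in a Bayesian one-coin model. Item-dependent abilities are treated under a rank-one structure in \cite{KO}, a block structure in \cite{SL}, and two item types in \cite{MKKS}. The permutation-based model of Shah, Balakrishnan and Wainwright \cite{SBW} is closest to ours in generality. It assumes common orderings of the workers and of the items, and its minimax rates are polynomial rates for a loss weighted by difficulty.

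The relative value of labeled and unlabeled data has been studied in parametric models \cite{CC,LM,CCMSR}. The closest result that we know is due to Ndaoud \cite{Nd}. For a symmetric mixture of two Gaussians, he shows that the lower bound from the supervised problem is attained without labels. Theorem \ref{thm:main} establishes such an equivalence for an arbitrary learner and an arbitrary set of ability matrices.

Several ideas in the proofs are borrowed. Lemma \ref{lem:lift} uses a coordinate-by-coordinate coupling in the manner of Marton \cite{Ma}. Perturbing the drift of such a process is the method of Eldan and Lee \cite{EL} and Lehec \cite{Le} for Talagrand's convolution conjecture, developed on the cube in \cite{Ch,LGF}. Lemma \ref{lem:level} was suggested by the Gaussian small deviation inequality of Paouris and Valettas \cite{PV}. The entropy bookkeeping in Appendix \ref{app:main} is in the spirit of area theorems in coding theory \cite{MMU}. Running a learner on every labeling of its sample is a device used in \cite{HKLM}, and the likelihood bound behind Theorem \ref{thm:mle} follows Barron and Cover \cite{BC}.

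We do not treat more than two classes, abilities that depend on the true label, or the adversarial workers that the one-coin analysis of \cite{GZ} allows. We also do not know whether the power $1-\delta$ can be replaced by $1$, or for which learners the estimator can be computed in polynomial time.

\subsection{Missing Labels and Item Descriptors}

Suppose that each item carries an observed descriptor $\omega_j$ from a finite set. The parameter is now $(P,\omega)$, and the ground truth still ranges freely over $\{\pm1\}^m$. A learner sees the descriptors of its $\ell+1$ items, and an estimator sees all of them.

\begin{thm}\label{thm:side}
Theorem \ref{thm:main} holds with $(P,\omega)$ in place of $P$, with the same constant.
\end{thm}

This covers any fixed assignment of workers to items. Let $\omega_j$ be the set of workers who answered item $j$, and fill in the missing answers with fair coins. The descriptor may also record a topic or a time stamp.

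\appendix

\section{Proofs of Theorem \ref{thm:core} and Theorem \ref{thm:mle}}

Order $\Omega$ coordinatewise, and write $\mu(S)=\av{\mu\I_S}$. Every $\mu\in\cM$ is positive and increasing, with $\av\mu=1$.

Let $\xi_1,\dots,\xi_n$ be an adapted sequence of signs with nonnegative conditional means. Then $\E g(\xi)\le\av g$ for every decreasing $g$. To see this, replace $\xi_n,\xi_{n-1},\dots,\xi_1$ by independent fair signs, one at a time; no replacement lowers the expectation. In particular, for $\mu,\nu\in\cM$ and every decreasing set $W$,
\begin{equation}
\mu(W)\le U(W),\qquad\av{\mu\nu^-}\le1.\label{eq:dom}
\end{equation}

We need three lemmas, which are proved in Section \ref{app:lemmas}. For $V,L\ge1$, put
$$K=K(V,L)=\exp\big(100\sqrt{VL}/\rho\big).$$
The first lemma moves a set upward to a much larger set, without raising $\mu$ or lowering $\mu^-$ by much.

\begin{lemma}\label{lem:lift}
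Let $\mu\in\cM$ and $U(S)\ge e^{-L}$. Let $S'$ be the set of all $x'$ for which some $x\in S$ satisfies
$$x\le x',\qquad\mu(x')\le K\mu(x)+e^{-L},\qquad\mu^-(x)\le K\mu^-(x')+e^{-L}.$$
If $S'$ is contained in a decreasing set $W$ with $U(W)<3/4$, then $U(S)\le e^{-V}U(S')$.
\end{lemma}

\begin{lemma}\label{lem:level}
Let $\mu\in\cM$ and $z_\mu=8KB(\mu)+2e^{-L}$.
\begin{enumerate}
\item[(a)] For every increasing set $A$ and every $z>z_\mu$,
$$U(A\cap\{\mu^-\ge z\})\le\max\big\{e^{-V}U(A\cap\{2K\mu^-\ge z\}),\,e^{-L}\big\}.$$
\item[(b)] If $V\le L$, the set $A_\mu=\{\mu>z_\mu\}$ satisfies $\mu(A_\mu^c)\le z_\mu$, and $\nu(-A_\mu)\le e^{-V}$ for all $\nu\in\cM$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:overlap}
Let $\mu,\nu\in\cM$, $\eps=B(\mu)$, $L=2\log(1/\eps)$ and $V\ge2$. Then
$$\av{\min(\nu,\mu^-)}\le6e^{-V}h^2(\bar\mu,\bar\nu)+16K\eps.$$
\end{lemma}

\subsection{Proofs of the Theorems}

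\begin{proof}[Proof of Theorem \ref{thm:core}]
We drop the arguments of $\cE$, $\cL$, $h^2$ and $D$, and put $\eps=B(\mu)$. Let $M\ge1$. Where $\mu\le2M\bar\nu$, the integrand of $\cE$ is at most $M\min(\mu,\nu^-)$. The remaining points lie in the symmetric set $\{\bar\mu>M\bar\nu\}$. Hence
\begin{equation}
\cE\le\bar\mu(\bar\mu>M\bar\nu)+M\av{\min(\nu,\mu^-)}.\label{eq:split}
\end{equation}
For $M=4$ the first term is at most $4h^2$. Lemma \ref{lem:overlap} with $V=2$ then gives (\ref{eq:core1}).

Let $\iota=\log(\bar\mu/\bar\nu)$, an even function. We have $D=\av{\bar\mu\iota-\bar\mu+\bar\nu}$, where the integrand is nonnegative. Therefore
\begin{equation}
\av{\mu(\iota-1)_+}=\av{\bar\mu(\iota-1)_+}\le D.\label{eq:iota}
\end{equation}
Take $M=e^{V/2+1}$ in (\ref{eq:split}). By (\ref{eq:iota}), Lemma \ref{lem:overlap} and $h^2\le D$, for every $V\ge2$,
\begin{equation}
\cE\le\frac{14D}V+16\,e^VK\big(V,2\log(1/\eps)\big)\,\eps.\label{eq:EKL}
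\end{equation}

Now we pass from $\cE$ to $\cL$. Put $\alpha=\delta/2$ and $\phi=\log(\nu^-/\nu)$. For $t>0$, let $S_t=\{\phi>t,\ \iota<1+t/\alpha\}$. Pointwise,
$$\log(1+e^\phi)\le\frac{2e^\phi}{1+e^\phi}+\phi_+,\qquad\phi_+\le\alpha(\iota-1)_++\int_0^\infty\I_{S_t}\,dt.$$
Together with (\ref{eq:iota}), this gives
\begin{equation}
\cL\le2\cE+\alpha D+\int_0^\infty\mu(S_t)\,dt.\label{eq:Lsplit}
\end{equation}
The set $W=\{\nu<\nu^-\}$ is decreasing, with $U(W)\le1/2$ and $\mu(W)\le2\cE$. Define
$$\lambda_0=\log(1/\eps)+2,\qquad\lambda=\lambda_0+t/\alpha,\qquad V_t=\frac{(\rho t/400)^2}{4\lambda}.$$
We claim that
\begin{equation}
\mu(S_t)\le e^{1-V_t}\mu(W)+3e^{-\lambda}.\label{eq:tail}
\end{equation}
This is clear when $V_t<1$, because $S_t\subset W$. Assume $V_t\ge1$, so that $t\ge800$. On $S_t$ we have $\mu\le2e^{1+t/\alpha}\bar\nu\le e^\lambda\nu^-$. Remove from $S_t$ the points with $\mu<e^{-\lambda}$ and those with $\nu^->e^\lambda$. By (\ref{eq:dom}), this removes $\mu$-mass at most $2e^{-\lambda}$. On the remaining set $S_t^*$ we have $\nu^-\ge e^{-2\lambda}$ and $\mu\le e^{2\lambda}$.

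Fix $z>0$. We use Lemma \ref{lem:lift} for the density $\nu$ and the set $S=S_t^*\cap\{\mu\ge z\}$, with $V=V_t$ and $L=4\lambda$, so that $K=e^{t/4}$. If $x'\in S'$ comes from $x\in S$, then $\mu(x')\ge z$ and
$$\nu(x')\le\big(e^{-3t/4}+e^{-2\lambda}\big)\nu^-(x)<\tfrac12e^{-t/4}\nu^-(x)\le\nu^-(x').$$
Thus $S'\subset W\cap\{\mu\ge z\}$. Whether or not $U(S)\ge e^{-4\lambda}$, we obtain
$$U(S_t^*\cap\{\mu\ge z\})\le e^{-V_t}U(W\cap\{\mu\ge z\})+e^{-4\lambda}.$$
Integrating over $0<z\le e^{2\lambda}$ proves (\ref{eq:tail}).

Since $V_t\ge c\rho^2\min(t^2/\lambda_0,\alpha t)$ for an absolute constant $c>0$, (\ref{eq:Lsplit}) and (\ref{eq:tail}) yield
\begin{equation}
\cL\le\frac\delta2D+C_1\sqrt{\lambda_0}\,\cE+\eps,\qquad C_1=C_1(\delta,\rho).\label{eq:LE}
\end{equation}
Choose $\kappa>0$ with $\kappa+100\sqrt{2\kappa}/\rho\le\delta/2$. If $\kappa\lambda_0\ge2$, then (\ref{eq:EKL}) with $V=\kappa\lambda_0$ gives
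$$\sqrt{\lambda_0}\,\cE\le\frac{14D}{\kappa\sqrt{\lambda_0}}+16\sqrt{\lambda_0}\,e^{\delta\lambda_0/2}\eps.$$
With (\ref{eq:LE}), this proves (\ref{eq:core2}) when $\lambda_0$ exceeds a constant depending on $\delta$ and $\rho$. Otherwise $\eps$ is bounded below, and (\ref{eq:core2}) follows from (\ref{eq:LE}) and $\cE\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mle}]
Fix $j$, and write $\hat\nu=\hat\nu_j$ and $N=m-1$. Since $\hat\nu$ is independent of $T_j$, the error on item $j$ is $\E\,\cE(\mu,\hat\nu)$. Each $\bar\nu$ is even, so in studying $\hat\nu$ we may treat the other columns as i.i.d.\ from $\bar\mu$. Let $a(\nu)=\av{\sqrt{\bar\mu\bar\nu}}$, so that $h^2(\bar\mu,\bar\nu)\le-2\log a(\nu)$. The variable
$$Z_\nu=a(\nu)^{-N}\prod_{k\ne j}\sqrt{\bar\nu(X_k)/\bar\mu(X_k)}$$
has mean one. For any $\nu_0\in\cN$, the definition of $\hat\nu$ gives
$$-2N\log a(\hat\nu)\le2\log\sum_{\nu\in\cN}Z_\nu+\sum_{k\ne j}\log\frac{\bar\mu(X_k)}{\bar\nu_0(X_k)}.$$
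By Jensen's inequality, the right side has mean at most $2\log|\cN|+ND(\bar\mu\|\bar\nu_0)$. Now apply (\ref{eq:core1}).
\end{proof}

\subsection{Proofs of the Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:lift}]
We sample a point of $S$ one coordinate at a time, and cancel its downward drift until a fixed budget has been spent.

\paragraph{The coupling.}
Let $Z$ be uniform on $S$, and put $v_0=4V+44$. Define
$$b_i=\E(Z_i\mid Z_1,\dots,Z_{i-1}),\qquad u_i=\max(-b_i,0),\qquad a_i=u_i\,\I\Big\{\sum_{k<i}u_k^2<v_0\Big\}.$$
Always $\sum a_i^2\le v_0+1$. On the event $F=\{\sum u_i^2\ge v_0\}$ we have $\sum a_i^2\ge v_0$, and on $F^c$ we have $a=u$.

Let $\eta_1,\dots,\eta_n$ be independent uniform variables on $[0,1]$, independent of $Z$. Put $Z_i'=1$ if $Z_i=1$ or $\eta_i<a_i/(1+a_i)$, and $Z'_i=-1$ otherwise. Define $Z''$ in the same way from $u$. Then $Z\le Z'$, and $Z'=Z''$ on $F^c$. For the filtration $\cF_i=\sigma(Z_k,\eta_k:k\le i)$, the conditional means of $Z_i$, $Z_i'$ and $Z_i''$ are $b_i$, $b_i+a_i$ and $b_i+u_i\ge0$.

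For $\xi\in\{Z,Z'\}$ with conditional means $\beta_i$, let $\Lambda_\xi=\prod_i(1+\beta_i\xi_i)$, which is positive almost surely. Since $a_i>0$ implies $b_i=-a_i$,
$$\Lambda_Z=\frac1{U(S)}\le e^L,\qquad\Lambda_{Z'}=\Lambda_Z\prod_i(1-a_iZ_i)^{-1}.$$
For any nonnegative $\cF_{i-1}$-measurable function $g$ on $\{\pm1\}$,
$$\E\Big(\frac{g(\xi_i)}{1+\beta_i\xi_i}\,\Big|\,\cF_{i-1}\Big)\le\frac{g(1)+g(-1)}2.$$
Applying this successively to indicators gives
\begin{equation}
\E\big(\Lambda_{Z'}^{-1}\I\{Z'=x\}\big)\le2^{-n}\qquad\textrm{for all }x\in\Omega.\label{eq:com}
\end{equation}
Next fix $\vartheta\in[-1,1]^n$ and $s\in\mathbb R$, and take $g(x)=(1+\vartheta_ix)e^{sa_i(x-\vartheta_i)-s^2a_i^2/2}$. Hoeffding's lemma gives $(g(1)+g(-1))/2\le1$, and so
$$\E\Big(\Lambda_\xi^{-1}q_\vartheta(\xi)\,e^{s\sum a_i(\xi_i-\vartheta_i)}\Big)\le e^{s^2(v_0+1)/2}.$$
Let $\tau=41\sqrt{VL}$ and $s=\pm\tau/(v_0+1)$. Because $\tau^2/(2v_0+2)\ge17L\ge2L+15$,
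\begin{equation}
\E\Big(\Lambda_\xi^{-1}q_\vartheta(\xi)\,\I\Big\{\Big|\sum_ia_i(\xi_i-\vartheta_i)\Big|>\tau\Big\}\Big)\le10^{-6}e^{-2L}.\label{eq:azuma}
\end{equation}

\paragraph{The good event.}
We list seven requirements and lose probability at most $0.01$ for each. First,
$$\E\big((1-a_iZ_i)^{-1/2}\mid\cF_{i-1}\big)=\frac{\sqrt{1+a_i}+\sqrt{1-a_i}}2\le e^{-a_i^2/8}.$$
Hence $(\Lambda_{Z'}/\Lambda_Z)^{1/2}\exp(\sum a_i^2/8)$ has mean at most one. By Markov's inequality we may require
\begin{equation}
\Lambda_{Z'}\le10^4\Lambda_Z\exp\Big(-\frac14\sum_ia_i^2\Big).\label{eq:g1}
\end{equation}
Then $\Lambda_Z$ and $\Lambda_{Z'}$ are both at most $10^4e^L$. By (\ref{eq:azuma}) with $\vartheta=0$, we may also require
\begin{equation}
\Big|\sum_ia_iZ_i\Big|\le\tau,\qquad\Big|\sum_ia_iZ_i'\Big|\le\tau.\label{eq:g2}
\end{equation}

Write $\mu=\int q_\theta\,dG$ and let $\Theta=\{\theta:\sum a_i\theta_i\le2\tau\}$, a set determined by $Z$. Under (\ref{eq:g2}), the indicator in (\ref{eq:azuma}) equals one whenever $\vartheta=\pm\theta$ and $\theta\notin\Theta$. Integrate (\ref{eq:azuma}) against $G$, for $(\xi,\vartheta)=(Z',\theta)$ and for $(\xi,\vartheta)=(Z,-\theta)$. It follows that each integral below, restricted to the event (\ref{eq:g1})--(\ref{eq:g2}), has mean at most $e^{-L}/100$. So we may require
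\begin{equation}
\int_{\Theta^c}q_\theta(Z')\,dG\le e^{-L},\qquad\int_{\Theta^c}q_\theta(-Z)\,dG\le e^{-L}.\label{eq:g3}
\end{equation}

Finally, let
$$J_\theta=\prod_{i:Z_i\ne Z_i'}\frac{1+\theta_i}{1-\theta_i}=\frac{q_\theta(Z')}{q_\theta(Z)}=\frac{q_\theta(-Z)}{q_\theta(-Z')}.$$
Given $Z$, the coordinates change independently, with probabilities at most $a_i$. Since $1-\theta_i\ge2\rho$, we have $\E(J_\theta\mid Z)\le\prod_i(1+a_i\theta_i/\rho)\le e^{2\tau/\rho}\le K/100$ for $\theta\in\Theta$. By Markov's inequality given $Z$, we may require
\begin{equation}
\int_\Theta q_\theta(\pm Z)J_\theta\,dG\le K\int_\Theta q_\theta(\pm Z)\,dG\qquad\textrm{for both signs}.\label{eq:g4}
\end{equation}
The event $E$ on which (\ref{eq:g1})--(\ref{eq:g4}) all hold has probability at least $0.93$.

\paragraph{Conclusion.}
On $E$, (\ref{eq:g3}) and (\ref{eq:g4}) give $\mu(Z')\le K\mu(Z)+e^{-L}$. By the Cauchy--Schwarz inequality and (\ref{eq:g4}),
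$$\Big(\int_\Theta q_\theta(-Z)\,dG\Big)^2\le\int_\Theta q_\theta(-Z)J_\theta\,dG\int_\Theta q_\theta(-Z')\,dG\le K\mu^-(Z')\int_\Theta q_\theta(-Z)\,dG.$$
With (\ref{eq:g3}) this gives $\mu^-(Z)\le K\mu^-(Z')+e^{-L}$. Thus $Z'\in S'\subset W$ on $E$.

The sequence $Z''$ has nonnegative conditional means, so $\Pb(E\cap F^c)\le\Pb(Z''\in W)\le U(W)<3/4$. Hence $\Pb(E\cap F)\ge0.18$. By (\ref{eq:com}) and (\ref{eq:g1}),
\[U(S')\ge\E\big(\Lambda_{Z'}^{-1}\I_{E\cap F}\big)\ge0.18\cdot10^{-4}e^{V+11}U(S)\ge e^VU(S).\qedhere\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:level}]
Let $S=A\cap\{\mu^-\ge z\}$, and let $W$ be the decreasing set $\{2K\mu^-\ge z\}$. Since $z>2e^{-L}$, we have $S'\subset A\cap W$. If $U(W)\ge3/4$, then $U(W\cap-W)\ge1/2$. This would give $2B(\mu)\ge z/(4K)$, contrary to $z>z_\mu$. So (a) follows from Lemma \ref{lem:lift}.

For (b), take $A=\Omega$ and let $z\downarrow z_\mu$ to get $U(-A_\mu)\le e^{-V}$. The set $-A_\mu$ is decreasing, so (\ref{eq:dom}) applies. The bound $\mu(A_\mu^c)\le z_\mu$ is immediate.
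\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:overlap}]
Write $O=\av{\min(\nu,\mu^-)}=\int_0^\infty U(\nu\ge z,\ \mu^-\ge z)\,dz$. The range $z\le z_\mu$ contributes at most $8K\eps+2\eps^2$. By (\ref{eq:dom}) the integrand is at most $z^{-2}$, so the range $z\ge1/\eps$ contributes at most $\eps$. In between, we use Lemma \ref{lem:level}(a) with $A=\{\nu\ge z\}$. Altogether,
\begin{equation}
O\le e^{-V}\av{\min(\nu,2K\mu^-)}+11K\eps.\label{eq:O}
\end{equation}
Pointwise,
$$\min(\nu,2K\mu^-)\le(\nu-2\mu-2\mu^-)_++2\min(\nu,\mu^-)+2K\min(\mu,\mu^-).$$
The first term is at most $2(\bar\nu-2\bar\mu)_+\le4(\sqrt{\bar\nu}-\sqrt{\bar\mu})^2$. Hence $\av{\min(\nu,2K\mu^-)}\le4h^2+2O+4K\eps$. Substitute this into (\ref{eq:O}) and solve for $O$, using $e^{-V}\le e^{-2}$.
\end{proof}

\section{Proofs of Theorem \ref{thm:main}, Theorem \ref{thm:minimax} and Theorem \ref{thm:side}}\label{app:main}

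Fix a learner $f$ of size $\ell$ and write $r(P)=r(f,P)$. In this section a \emph{prior} is a finitely supported distribution $\Pi$ on $\cP_\rho$ that is invariant under permutations of the columns. Draw $P$ from $\Pi$, and draw $Y$ uniformly and independently. The pairs $(X_j,Y_j)$ are then exchangeable. Let $u(\Pi)$ be the Bayes error for $Y_m$ given $X$.

Given any answers and labels of items other than $j$, the vector $T_j$ has a conditional density $\mu\in\cM$, and $Y_j$ remains uniform and independent of $T_j$. If the conditioning includes the answers and labels of $\ell$ items, then comparing Bayes's rule with $f$ gives
\begin{equation}
\E B(\mu)\le\E_\Pi r(P).\label{eq:gold}
\end{equation}

We first compare average error rates, then move the power inside the expectation, and finally apply the minimax theorem.

\subsection{Result for an Average Error Rate}

\begin{proposition}\label{prop:avg}
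For $\delta\in(0,1)$ there is $C=C(\delta,\rho)$ such that, if $m\ge(1+\delta)\ell+C$, every prior satisfies $u(\Pi)\le C(\E_\Pi r(P))^{1-\delta}$.
\end{proposition}

\begin{proof}
Put $\eps=\E_\Pi r(P)$, $L=\log(1/\eps)$ and $v=m-\ell$. We have $v\ge\delta m/2$, and we may assume $v\ge(200/(\rho\delta))^2$.

\paragraph{Case 1: $m\ge\delta L/4$.}
Choose $\alpha\in(0,1/2)$, depending only on $\delta$, with $2(2\alpha)^{\delta/6}\le e^{-4/\delta}$. For $0\le k\le\ell\le N\le m$, consider the conditional entropies
$$\Phi(k,N)=H(Y_{k+1},\dots,Y_\ell\mid Y_{\le k},X_{\le N}),\qquad\Gamma(k,N)=H(Y_N\mid Y_{\le k},X_{\le N}),$$
where $\Gamma$ is used only for $N>\ell$. For such $N$, let $\mu$ be the density of $T_N$ given $(Y_{\le\ell},X_{<N})$, and let $\nu$ be its density given $(Y_{\le k},X_{<N})$. Then $\E\cL(\mu,\nu)=\Gamma(k,N)$. Also, $\E D(\bar\mu\|\bar\nu)$ is the mutual information between $(Y_{k+1},\dots,Y_\ell)$ and $X_N$ given $(Y_{\le k},X_{<N})$, which is $\Phi(k,N-1)-\Phi(k,N)$. Apply (\ref{eq:core2}) with $\min(\alpha,\delta)$ in place of $\delta$. By (\ref{eq:gold}) and Jensen's inequality,
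\begin{equation}
\Gamma(k,N)\le\alpha\big(\Phi(k,N-1)-\Phi(k,N)\big)+\zeta,\qquad\zeta=C_2(\delta,\rho)\,\eps^{1-\delta}.\label{eq:step}
\end{equation}

For $k<\ell<N$, the chain rule and the exchangeability of items $k+1$ and $N$ give $\Phi(k,N)-\Phi(k+1,N)=\Gamma(k,N)$. Thus (\ref{eq:step}) says that, up to $\zeta$, a gold label reduces $\Phi$ by at most $\alpha$ times as much as an unlabeled item does. Rearranged, it reads
$$(1+\alpha)\Phi(k,N)\le\Phi(k+1,N)+\alpha\Phi(k,N-1)+\zeta.$$
We deduce that
\begin{equation}
\Phi(k,N)\le(\ell-k)\zeta+2^{\ell-k}(2\alpha)^{N-\ell}.\label{eq:super}
\end{equation}
Indeed, this holds for $k=\ell$, where $\Phi=0$, and for $N=\ell$, where $\Phi\le(\ell-k)\log2$. If it holds at $(k+1,N)$ and $(k,N-1)$, then
$$(1+\alpha)\Phi(k,N)\le(1+\alpha)(\ell-k)\zeta+\big(\tfrac12+\tfrac12\big)2^{\ell-k}(2\alpha)^{N-\ell},$$
so it holds at $(k,N)$.

Let $N_1=\ell+\lfloor v/2\rfloor$. By exchangeability, $\Gamma(0,N)$ is nonincreasing in $N$. Sum (\ref{eq:step}) with $k=0$ over $N_1<N\le m$, and use (\ref{eq:super}) and $\lfloor v/2\rfloor\ge\delta m/6$:
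$$\Gamma(0,m)\le\zeta+\frac{2\alpha}v\Phi(0,N_1)\le\Big(1+\frac2\delta\Big)\zeta+2^m(2\alpha)^{\delta m/6}.$$
The last term is at most $e^{-4m/\delta}\le\eps$. The Bayes error of a binary label is at most its conditional entropy, so $u(\Pi)\le\Gamma(0,m)\le C\eps^{1-\delta}$.

\paragraph{Case 2: $m<\delta L/4$.}
Now we can afford a union bound over all labelings. Let $Q_y$ be the law of $X$ given $Y=y$. Estimating $Y$ by maximum likelihood shows that
\begin{equation}
u(\Pi)\le2^m\max_{y\ne y'}\sum_x\min\big(Q_y(x),Q_{y'}(x)\big).\label{eq:union}
\end{equation}
The sum is at most the total of the two error probabilities of any test between $y$ and $y'$.

Suppose that $y$ and $y'$ differ in at most $v$ places. Train $f$ on $\ell$ items where they agree, and apply it, with randomized rounding, to an item where they differ. More precisely, use Bayes's rule for that item given the $\ell$ vectors $T_k=y_kX_k$, which is at least as good. By (\ref{eq:gold}), the total error is at most $2\eps$.

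Otherwise, choose a set $S$ of $v$ items where $y$ and $y'$ differ. For $j\in S$, the conditional density of $T_j$ given $(T_k)_{k\notin S}$ does not depend on $j$. Let $\mu$ be this density evaluated at $(y_kX_k)_{k\notin S}$. Take $A_\mu$ from Lemma \ref{lem:level}(b) with $V=L/v\ge1$, so that $K=\exp(100L/(\rho\sqrt v))\le\eps^{-\delta/2}$. Accept $y$ if $y_jX_j\in A_\mu$ for every $j\in S$.

Under $y$, this test fails with probability at most $v\,\E z_\mu\le10vK\eps$, by (\ref{eq:gold}). Under $y'$ we have $y_jX_j=-T_j$ for $j\in S$. Given $P$ and the columns outside $S$, these vectors are independent, and each lies in $A_\mu$ with probability at most $e^{-V}$. So the test fails with probability at most $e^{-vV}=\eps$.

Since $m2^m\le e^{2m}\le\eps^{-\delta/2}$, (\ref{eq:union}) gives $u(\Pi)\le11m2^mK\eps\le11\eps^{1-\delta}$.
\end{proof}

\subsection{Adaptation to the Error Rate}

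\begin{proposition}\label{prop:adapt}
For $\delta\in(0,1)$ there is $C=C(\delta,\rho)$ such that, if $m\ge(1+\delta)\ell+C$, every prior satisfies $u(\Pi)\le C\,\E_\Pi\big(r(P)^{1-\delta}\big)$.
\end{proposition}

\begin{proof}
Constants may change from line to line. Let $L_k=2^k$, and define the level of $P$ as the smallest $k\ge0$ with $r(P)\ge e^{-L_k}$. Let $\pi_k$ be the probability of level $k$, and let $w_k=\E_\Pi(r(P)\I\{P\textrm{ has level }k\})$. On level $k$ we have $e^{-L_k}\le r(P)\le e^{1-L_k/2}$. Therefore $w_k\ge\pi_ke^{-L_k}$, and it suffices to prove
\begin{equation}
u(\Pi)\le C\sum_kw_ke^{\delta L_k/2}.\label{eq:goal}
\end{equation}
Define
$$Q_k^\pm(x)=\Pb(X=x,\ P\textrm{ has level }k\mid Y_m=\pm1),\qquad O_{kl}=\sum_x\min\big(Q_k^+(x),Q_l^-(x)\big).$$
Changing the sign of $X_m$ shows that $O_{kl}=O_{lk}$. Hence
$$u(\Pi)=\frac12\sum_x\min\Big(\sum_kQ_k^+(x),\sum_lQ_l^-(x)\Big)\le\sum_{l\le k}O_{kl}.$$
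Levels of probability zero can be ignored. Choose an integer $J\ge1$ with $100\cdot2^{-J/2}/\rho\le\delta/8$. We use Proposition \ref{prop:avg} with $\delta'=2^{-J}\delta/8$.

First let $l\le k\le l+J$. Let $\Pi'$ be $\Pi$ conditioned on the levels $k$ and $l$, and let $\pi$ be the probability of that condition. Since $\E_{\Pi'}r(P)\ge e^{-L_k}$,
$$O_{kl}\le2\pi\,u(\Pi')\le C(w_k+w_l)e^{\delta'L_k}\le C(w_k+w_l)e^{\delta L_l/8}.$$
Each level occurs in at most $2J+1$ such pairs, so their sum obeys (\ref{eq:goal}).

Next let $k>l+J$. Let $\Pi_k$ be $\Pi$ conditioned on level $k$, and let $\mu$ be the density of $T_m$ given $X_{<m}$ under $\Pi_k$. Under $\Pi_k$,
$$\E B(\mu)=u(\Pi_k)\le C(w_k/\pi_k)e^{\delta L_k/8}.$$
Take $A_\mu$ from Lemma \ref{lem:level}(b) with $L=L_k$ and $V=L_{k-J}$, so that $K\le e^{\delta L_k/8}$. Then
$$O_{kl}\le Q_k^+(X_m\notin A_\mu)+Q_l^-(X_m\in A_\mu)\le Cw_ke^{\delta L_k/4}+\pi_le^{-L_{k-J}}.$$
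Summing the first term over $l$ costs a factor $k\le Ce^{\delta L_k/4}$. Summing the second over $k$ gives $\pi_l\sum_{i>l}e^{-L_i}\le\pi_le^{-L_l}\le w_l$. This proves (\ref{eq:goal}).
\end{proof}

\subsection{Proofs of the Theorems}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\bar R(\hat y,P)$ be the error rate averaged over a uniform ground truth. Since $|\hat y_j-y_j|=1-y_j\hat y_j$, it is affine in $\hat y$. The estimators form a compact convex set in a finite-dimensional space.

Let $\Pi$ be any finitely supported distribution on $\cP_\rho$. Permute the items at random and apply Bayes's rule for the symmetrization of $\Pi$. The function $r(P)$ is invariant under permutations. So Proposition \ref{prop:adapt} shows, after averaging over the permutation, that some estimator has
$$\E_\Pi\big(\bar R(\hat y,P)-C\,r(P)^{1-\delta}\big)\le0.$$
By von Neumann's minimax theorem, for every finite set of matrices some estimator satisfies $\bar R(\hat y,P)\le Cr(P)^{1-\delta}$ on that set. By compactness, one estimator $\tilde y$ does so on all of $\cP_\rho$.

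Finally, put $\hat y_j(X)=2^{-m}\sum_{s\in\{\pm1\}^m}s_j\,\tilde y_j(s_1X_1,\dots,s_mX_m)$. Its error rate equals $\bar R(\tilde y,P)$ for every ground truth.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
The upper bound follows from Theorem \ref{thm:main}. For the lower bound, an estimator $\hat y$ defines a learner of size $m-1$. It discards the gold labels, inserts the new item at a uniformly random position among the others, and returns the mean of the label that $\hat y$ gives to this item. Its error rate at $P$ is an average of $\bar R(\hat y,P')$ over the column permutations $P'$ of $P$, all of which lie in $\cP$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:side}]
Priors are now distributions of $(P,\omega)$, and permutations act on both. Whenever we condition on an item, we also condition on its descriptor. Every conditional density of $T_j$ is in addition conditioned on $\omega_j$. These densities still lie in $\cM$, and (\ref{eq:gold}) still holds.

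Three points change. In Case 1 of Proposition \ref{prop:avg}, $\E D(\bar\mu\|\bar\nu)$ is the mutual information with $X_N$ given $\omega_N$. By the chain rule it is at most the mutual information with $(X_N,\omega_N)$, so (\ref{eq:step}) holds. In Case 2, each $j\in S$ has its own set $A_\mu$, depending on $\omega_j$, and both error bounds are unchanged. In Proposition \ref{prop:adapt}, we put $A_\mu=\emptyset$ when $\omega$ has probability zero under $\Pi_k$. The rest of the argument is identical.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Let $\mu=q_{(1/2,\dots,1/2)}$ on $\{\pm1\}^k$, which describes $k$ workers of ability $3/4$. Put $d_1=\av{\mu\log\mu}$ and $d_0=\av{\bar\mu\log\bar\mu}$. Then $d_1-d_0$ is the mutual information between a uniform label and the $k$ answers. One answer already carries information $d_1/k$, so $d_0\le(1-1/k)d_1$ and $md_0\le(1-k^{-2})\ell d_1$. Let
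$$M=\big\lceil\exp\big((1-k^{-2}/2)\,\ell d_1\big)\big\rceil,$$
and divide $n=kM$ workers into $M$ teams of size $k$. The model $\cP$ has one matrix for each team. That team has ability $3/4$ on all items, and everyone else has ability $1/2$. Write $X_j^{(a)}$ and $T_j^{(a)}$ for the coordinates of team $a$.

The learner selects the team with the largest product $\prod_j\mu(T_j^{(a)})$ over the gold items, and takes a majority vote within it. For the true team, the logarithm of the product is $(1+o(1))\ell d_1$ in probability. For any other team the product has mean one, so all those products are below $\ell M$ with probability at least $1-1/\ell$. The true team is thus selected with probability tending to one. Hoeffding's inequality gives $\limsup r_\ell(\cP)\le e^{-k/8}$.

For the unsupervised problem, let the team and the ground truth be uniform. Given $Y_m=1$, the density of $X$ with respect to the uniform distribution is
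$$\frac1M\sum_{a\in[M]}Z_a,\qquad Z_a=\mu(X_m^{(a)})\prod_{j<m}\bar\mu(X_j^{(a)}).$$
Under the uniform distribution, the $Z_a$ are i.i.d.\ with mean one. The quantity $\E(Z_a\I\{Z_a>M/\ell\})$ is the probability that $Z_a>M/\ell$ when $a$ is the true team. It tends to zero, since then $\log Z_a=md_0+o(\ell)$ in probability. The average of the variables $Z_a\I\{Z_a\le M/\ell\}$ has variance at most $1/\ell$. Hence the density tends to one in $L^1$. The same is true given $Y_m=-1$, and for every other item. So the Bayes error tends to $1/2$, while $\hat y=0$ has error rate $1/2$.
\end{proof}

\section{Proofs of Theorem \ref{thm:both} and Theorem \ref{thm:oracle}}

In both proofs we construct a learner of size $\ell=\lfloor m/3\rfloor$, to which Theorem \ref{thm:main} applies once $m\ge C$.

\begin{proof}[Proof of Theorem \ref{thm:both}]
Let $\hat\theta_i$ be the mean of $T_{ij}$ over the gold items, projected onto $[0,1-2\rho]$. Put $\hat a_i=\operatorname{artanh}\hat\theta_i$, $\gamma=\rho\sqrt\delta$ and
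$$w_i=\hat a_i+\gamma\|\hat a\|/\sqrt n.$$
The learner returns the sign of $w^\top X_{j_0}$, or the majority vote if $\hat a=0$.

For any $P$ and $\hat a\ne0$, we have $w^\top\theta_{j_0}\ge\gamma\|\hat a\|\sqrt n\,\Delta(P)$ and $\|w\|\le2\|\hat a\|$. Hoeffding's inequality bounds the error by $\exp(-\gamma^2n\Delta(P)^2/8)$. This bound also holds for the majority vote.

For a one-coin matrix with column $\theta$, put $a_i=\operatorname{artanh}\theta_i$, so that $\sum_i\log\cosh a_i=nI(p)$. Given the gold items, the error is at most
$$\E e^{-w^\top T_{j_0}}=\prod_i\frac{\cosh(w_i-a_i)}{\cosh a_i}\le\exp\Big(-nI(p)+\frac12\|w-a\|^2\Big),$$
which is trivially valid when $w=0$. The function $\operatorname{artanh}$ is $(2\rho)^{-1}$-Lipschitz on $[0,1-2\rho]$, and $\|\theta\|^2\le2nI(p)$. Therefore
$$\tfrac12\|w-a\|^2\le4\|\hat a-a\|^2+\gamma^2\|a\|^2\le\rho^{-2}\|\hat\theta-\theta\|^2+\tfrac\delta2nI(p).$$
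Before projection, the errors $\hat\theta_i-\theta_i$ are independent and sub-Gaussian with variance proxy $1/\ell$, and projection only shrinks them. For $\rho^2\ell\ge4$, this gives
$$\E\exp\big(\rho^{-2}\|\hat\theta-\theta\|^2\big)\le\Big(1-\frac2{\rho^2\ell}\Big)^{-n/2}\le\exp\Big(\frac{2n}{\rho^2\ell}\Big).$$
So $r(f,P)\le\exp(-(1-\delta/2)nI(p)+2n/(\rho^2\ell))$. Apply Theorem \ref{thm:main} with $\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
The learner uses a rule $\hat g\in\mathcal G$ with the fewest mistakes on the gold items. Condition on $(X,Y)$. Let $e_g$ and $\hat e_g$ be the fractions of mistakes of $g$ on all items and on the gold items. By Sauer's lemma, $\mathcal G$ has at most $(m+1)^d$ patterns of mistakes.

A convex function of a sum sampled without replacement has no larger mean than under sampling with replacement \cite[Theorem 4]{Ho}. Hence $\E e^{-\ell\hat e_g}\le(1-(1-e^{-1})e_g)^\ell\le e^{-\ell e_g/2}$. By Jensen's inequality, $\E\max_g(e_g/2-\hat e_g)\le d\log(m+1)/\ell$, and so
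$$\E e_{\hat g}\le2\min_ge_g+2d\log(m+1)/\ell.$$
The error on a random item outside the gold set is at most $me_{\hat g}/(m-\ell)\le3e_{\hat g}/2$. Averaging over $(X,Y)$ gives $r(f,P)\le3\min_gr(g,P)+3d\log(m+1)/\ell$. Apply Theorem \ref{thm:main}.
\end{proof}

\end{document}
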